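# A Short Proof of Mallat's Wavelet Theorem: A Minimum Principle and a Parity Count

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mallat's theorem builds an orthonormal wavelet basis of $\mathbf L^2(\mathbf R)$ from any multiresolution sequence. It also builds such a sequence from any differentiable quadrature filter $H$ with $H(0)=1$ and no zero on $[0,\pi/2]$. We give a short, self-contained proof of the whole construction, for real or complex filters. The difficult step is to show that the scaling function defined by an infinite product has orthonormal translates. We replace the usual truncation and domination argument by a minimum principle. The periodized energy of the product is lower semicontinuous, so it attains its minimum, and repeated halving carries this minimum to the origin, where the value is 1. The wavelet basis then follows from a reflection of indices and a parity count, a compact form of known arguments.

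## 1. Introduction

A signal can be approximated at each resolution $2^j$ by projecting it on a space $V_j$. The main result of Mallat's report [11] is that the information gained between consecutive resolutions is described by an orthonormal basis, generated by one function that can be computed from a filter. The report divides this result into three statements. Theorem 1 obtains a scaling function from the spaces, Theorem 2 obtains one from a suitable filter, and Theorem 3 turns a scaling function into a wavelet basis. The proofs are outlined in [11] and completed in [12]. We prove all three, keeping their numbers, together with the two-dimensional Theorem 4.

Several authors have simplified the passage from the scaling function to the wavelet. Wojdyłło [14] avoids the Fourier transform. Larsen and Raeburn [8] use direct limits, but quote the orthonormality of the scaling function from the standard sources. That orthonormality is the analytic core of the construction. It is usually proved by truncating the infinite product, computing integrals of the truncations by induction, and finding a majorant that permits passage to the limit [4, 12].

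Our simplification concerns this core. One must show that a certain periodic function $A$ equals 1. Each value of $A$ is an average of two others, which suggests looking at its extrema. This idea is classical when $A$ is known to be continuous [2, 4, 7], but continuity requires a separate proof. We observe that only the minimum is needed, and that a series of nonnegative continuous functions is automatically lower semicontinuous. The proof that $A=1$ then takes a few lines and contains no integral.

Sections 2 to 4 state the theorems and explain the arguments. Section 5 compares them with earlier proofs and says which parts are not new. Complete proofs are in the appendices. They use only standard facts about Hilbert spaces, Lebesgue integration and Fourier analysis, and no result of wavelet theory.

## 2. Scaling functions

### 2.1. From the spaces to a scaling function

Signals may be real or complex. The inner product is linear in its first argument, and we write

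$$\hat u(\omega)=\int u(x)e^{-i\omega x}\,dx,\qquad u^j_n(x)=2^{j/2}u(2^jx-n).$$

A *multiresolution sequence* is a family $(V_j)_{j\in\mathbf Z}$ of closed subspaces of $\mathbf L^2(\mathbf R)$ with the following properties.

- **(M1)** $V_j\subset V_{j+1}$.
- **(M2)** $f(x)\in V_j$ if and only if $f(2x)\in V_{j+1}$.
- **(M3)** $V_0$ is invariant under integer translations, and some bounded linear bijection $I_0:V_0\to l^2(\mathbf Z)$ commutes with these translations.
- **(M4)** $\bigcup_jV_j$ is dense and $\bigcap_jV_j=\{0\}$.

Let $P_j$ be the orthogonal projection on $V_j$. For nested spaces, (M4) says that $P_jf\to f$ as $j\to+\infty$ and $P_jf\to0$ as $j\to-\infty$, for every $f$.

**Theorem 1**

*For every multiresolution sequence there is a function $\phi$ such that $(\phi^j_n)_{n\in\mathbf Z}$ is an orthonormal basis of $V_j$ for each $j$.*

The proof is in Appendix 1. Any such $\phi$ is called a *scaling function*. The report also asserts uniqueness, which fails as printed, since $-\phi(x)$ and $\phi(x-1)$ are scaling functions too. We therefore allow any choice of $\phi$.

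### 2.2. From a filter to a scaling function

Suppose that the integer translates of $\phi$ are orthonormal. For $c\in l^2(\mathbf Z)$, put $C(\omega)=\sum_nc(n)e^{-in\omega}$. Then

$$f=\sqrt2\sum_nc(n)\,\phi^1_n\quad\Longleftrightarrow\quad\hat f(2\omega)=C(\omega)\,\hat\phi(\omega)\ \text{ a.e.}\tag{1}$$

For finite sums this is the rule for transforming translates and dilates. In general, take a subsequence of partial sums along which both sides of the Fourier identity converge almost everywhere.

A scaling function belongs to $V_1$. Its *filter* is defined by $h(n)=2^{-1/2}\langle\phi,\phi^1_n\rangle$ and $H(\omega)=\sum_nh(n)e^{-in\omega}$, so that

$$\phi=\sqrt2\sum_nh(n)\,\phi^1_n,\qquad\hat\phi(2\omega)=H(\omega)\,\hat\phi(\omega).\tag{2}$$

The next theorem recovers $\phi$ from $H$.

**Theorem 2**

*If a scaling function is $O(|x|^{-3})$ at infinity, its filter satisfies:*

*(a) $H$ is $2\pi$-periodic and differentiable, and $H(0)=1$;*

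*(b) $|H(\omega)|^2+|H(\omega+\pi)|^2=1$ for all $\omega$.*

*Conversely, let $H$ be a filter, with real or complex coefficients, that satisfies (a), (b) and*

*(c) $H(\omega)\ne0$ for $0\le\omega\le\pi/2$.*

*Then*

$$\hat\phi(\omega)=\prod_{p=1}^{\infty}H(2^{-p}\omega)\tag{3}$$

*is the Fourier transform of a scaling function whose filter is $H$.*

The report writes $|H(0)|=1$ in (a). The phase must be normalized by dividing $H$ by $H(0)$, since otherwise (3) diverges at $\omega=0$.

Appendix 2 contains the proof. Orthonormality amounts to the identity $A=1$ for the function

$$A(\omega)=\sum_{k\in\mathbf Z}|\hat\phi(\omega+2k\pi)|^2.\tag{4}$$

Separating even and odd $k$, and using $\hat\phi(2\omega)=H(\omega)\hat\phi(\omega)$, gives

$$A(2\omega)=|H(\omega)|^2A(\omega)+|H(\omega+\pi)|^2A(\omega+\pi).\tag{5}$$

By (b), the right side is an average. Averaging cannot increase an upper bound, and this gives $A\le1$ when applied to finite sums. An average equals the minimum only if every term of positive weight does. Hence the minimum passes from $\omega$ to $\omega/2,\ \omega/4,\dots$ and finally to 0, where $A(0)\ge|\hat\phi(0)|^2=1$.

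## 3. The wavelet basis

The details gained between the resolutions $2^j$ and $2^{j+1}$ form the orthogonal complement $O_j$ of $V_j$ in $V_{j+1}$. The next theorem gives a basis of this space. It needs no decay of $\phi$, no regularity of $H$, and no condition (c).

**Theorem 3**

*Let $\phi$ be a scaling function of a multiresolution sequence, with filter $H$. Define $\psi$ by*

$$\hat\psi(\omega)=e^{-i\omega/2}\,\overline{H(\omega/2+\pi)}\;\hat\phi(\omega/2).\tag{6}$$

*Then $(\psi^j_n)_{n\in\mathbf Z}$ is an orthonormal basis of $O_j$ for each $j$, and $(\psi^j_n)_{(j,n)\in\mathbf Z^2}$ is an orthonormal basis of $\mathbf L^2(\mathbf R)$.*

Since $e^{-i\omega}\overline{H(\omega+\pi)}=\sum_n(-1)^{1-n}\,\overline{h(1-n)}\,e^{-in\omega}$, equation (1) turns (6) into

$$\psi=\sqrt2\sum_n(-1)^{1-n}\,\overline{h(1-n)}\;\phi^1_n.\tag{7}$$

The proof, in Appendix 3, rests on the fact that the reflection $n\mapsto1-n$ exchanges even and odd integers. Because of it, the inner product of a translate of $\phi$ with a translate of $\psi$ cancels in pairs. For the same reason, each $\phi^1_n$ meets the filter coefficients of one parity through the translates of $\phi$, and those of the other parity through the translates of $\psi$. Its whole energy is thus recovered, which gives completeness.

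## 4. Images

For images we use the separable spaces $V_j\otimes V_j\subset\mathbf L^2(\mathbf R^2)$, whose scaling function is $\phi(x)\phi(y)$.

**Theorem 4**

*With $\phi$ and $\psi$ as in Theorem 3, the functions*

$$\phi^j_n(x)\psi^j_m(y),\qquad\psi^j_n(x)\phi^j_m(y),\qquad\psi^j_n(x)\psi^j_m(y),\qquad(n,m)\in\mathbf Z^2,$$

*form an orthonormal basis of the orthogonal complement of $V_j\otimes V_j$ in $V_{j+1}\otimes V_{j+1}$. Taken over all $j\in\mathbf Z$, they form an orthonormal basis of $\mathbf L^2(\mathbf R^2)$.*

Appendix 4 gives the proof, which is Mallat's.

## 5. Comparison with earlier proofs

The standard proof of orthonormality in Theorem 2 [12; 4, §6.3] has four steps:

1. Cut off the $N$th partial product outside $[-2^N\pi,2^N\pi]$, and show by induction on integrals that it defines orthonormal translates.
2. Apply Fatou's lemma to obtain $\hat\phi\in\mathbf L^2$.
3. Bound the infinite product away from zero on $[-\pi,\pi]$.
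4. Deduce a majorant for the truncations and apply dominated convergence.

Dobrić, Gundy and Hitczenko [6] recast this as tightness of probability measures, again using a uniform lower bound on the product. In our proof, an induction on finite sums replaces steps 1 and 2; a closely related summation appears in [6]. The minimum principle replaces steps 3 and 4. The only value of the product that we need to bound from below is $\hat\phi(0)=1$.

The averaging operator in (5) was studied by Lawton [9] and by Conze and Raugi [2]. The closest earlier arguments follow the extrema of its continuous fixed functions [2, 4, 7]. To apply them to $A$, one first proves that $A$ is continuous. For a finite filter, for example, one shows that $\phi$ has compact support, so that $A$ is a trigonometric polynomial. Continuity is a real issue: [6, Theorem 2(iii)] gives a continuous filter, smooth at the origin, for which $A$ is discontinuous. Lower semicontinuity removes this preliminary work. We have not seen the proof carried out in this way, although its ingredients are classical.

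The same argument gives two further known sufficient conditions almost immediately. One is Cohen's criterion [1], in the pointwise form found in [6]. The other is nonvanishing on $[-\pi/3,\pi/3]$ [4, §6.3]. Both are derived at the end of Appendix 2.

For Theorem 3, the usual Fourier proof first describes every element of $O_0$ [4, 10]. The operator proof verifies a full reconstruction identity [3, 8]. Appendix 3 needs only the diagonal of that identity. However, proofs on the filter coefficients are well established [3, 5], and we recall the use of equality in Bessel's inequality from expository treatments. We know [14] only through its abstract. We therefore do not claim that Appendix 3, taken alone, is new or shorter than every earlier proof of Theorem 3. The gain for the construction as a whole comes from Appendix 2.

The remaining arguments are standard. Appendix 1 is symmetric orthogonalization, as in [13], and the verification of (M4) follows the ideas of [4, §5.3].

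## 6. Conclusion

The passage from a filter satisfying (a), (b) and (c) to a wavelet basis rests on two elementary observations. The minimum of the periodized energy survives halving of the frequency, which makes the translates of the scaling function orthonormal. Reflecting the filter exchanges its even and odd coefficients, which makes the wavelets orthogonal to these translates and complete in the detail space.

## Appendices

Appendix $i$ proves Theorem $i$. The first three appendices are independent of one another.

### Appendix 1

**Proof of Theorem 1**

Let $T$ and $S$ be the unit translations of $V_0$ and $l^2(\mathbf Z)$. Both are unitary. The bounded bijection $B=I_0^{-1}$ satisfies $BS=TB$, so

$$S^*(B^*B)S=B^*T^*TB=B^*B.$$

Thus the positive invertible operator $B^*B$ commutes with $S$, and so does its inverse square root. The operator $U=B(B^*B)^{-1/2}$ maps $l^2(\mathbf Z)$ onto $V_0$ and satisfies $U^*U=\mathrm{Id}$ and $US=TU$.

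Let $(\varepsilon_n)$ be the standard basis of $l^2(\mathbf Z)$, and put $\phi=U\varepsilon_0$. The functions $\phi^0_n=T^n\phi=U\varepsilon_n$ form an orthonormal basis of $V_0$. Property (M2) carries this basis to every $V_j$. ∎

### Appendix 2

**Proof of Theorem 2**

We begin with the converse, so assume (a), (b) and (c).

*The product.* By (a) and (b), $|H|\le1$ and $|H(\omega)-1|\le K|\omega|$ for some constant $K$. The partial products of (3) of orders $p-1$ and $p$ therefore differ by at most $K2^{-p}|\omega|$, and the product converges uniformly on bounded sets. Its limit, which we denote by $\hat\phi$, is continuous and satisfies

$$|\hat\phi|\le1,\qquad\hat\phi(0)=1,\qquad\hat\phi(2\omega)=H(\omega)\hat\phi(\omega).$$

Define $A$ by (4).

*The bound $A\le1$.* Put $A_N(\omega)=\sum_{k=0}^{N-1}|\hat\phi(\omega+2k\pi)|^2$. Separating even and odd $k$ gives

$$A_{2N}(2\omega)=|H(\omega)|^2A_N(\omega)+|H(\omega+\pi)|^2A_N(\omega+\pi).$$

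Since $A_1\le1$, condition (b) gives $A_N\le1$ on all of $\mathbf R$ whenever $N$ is a power of 2. Along these $N$ we have $A(\omega)=\lim A_{2N}(\omega-2N\pi)\le1$.

*The bound $A\ge1$.* The function $A$ is $2\pi$-periodic. It is also lower semicontinuous, being the supremum of its continuous partial sums. It therefore attains its minimum $\mu$, and the set $Z=\{A\le\mu\}$ of minimum points is closed and $2\pi$-periodic. If $2\omega\in Z$, then (5) and (b) give

$$0=|H(\omega)|^2\big(A(\omega)-\mu\big)+|H(\omega+\pi)|^2\big(A(\omega+\pi)-\mu\big).$$

Both terms are nonnegative, so

$$2\omega\in Z\ \text{ and }\ H(\omega)\ne0\quad\Longrightarrow\quad\omega\in Z.\tag{8}$$

Take $\omega\in Z\cap[0,\pi]$. For a real filter such a point exists because $A$ is even and periodic. By (c) and (8), all the points $2^{-p}\omega$ lie in $Z$. Since $Z$ is closed, $0\in Z$, and

$$\mu=A(0)\ge|\hat\phi(0)|^2=1.$$

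For a complex filter we must still check that $Z$ meets $[0,\pi]$. Let $\beta$ be the largest point of $Z\cap[0,2\pi]$. If $\beta=2\pi$, then $0\in Z$. Otherwise $\beta<\beta/2+\pi<2\pi$, so $\beta/2+\pi\notin Z$, although its double is in $Z$. By (8), $H(\beta/2+\pi)=0$. Then $H(\beta/2)\ne0$ by (b), and $\beta/2\in Z\cap[0,\pi]$ by (8).

*Orthonormality.* We have proved that $A=1$. Hence $\int_{\mathbf R}|\hat\phi|^2=\int_{-\pi}^{\pi}A=2\pi$, and $\hat\phi$ is the transform of some $\phi\in\mathbf L^2$, which is real if the filter is real. For any $\phi\in\mathbf L^2$, Plancherel's formula gives

$$\langle\phi,\phi^0_n\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}A(\omega)e^{in\omega}\,d\omega.\tag{9}$$

So the integer translates of $\phi$ are orthonormal.

*The spaces.* Let $V_j$ be the closed span of $(\phi^j_n)_n$. Properties (M2) and (M3) hold by construction. By (1), $\phi=\sqrt2\sum_nh(n)\phi^1_n$, where the $h(n)$ are the coefficients of $H$. This shows that $H$ is the filter of $\phi$. Translating and dilating the same identity gives (M1).

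To prove (M4), first let $f\in\mathbf L^2$ have $\hat f$ of compact support. For large $j$ this support lies in $[-2^j\pi,2^j\pi]$. Parseval's formula for Fourier series on that interval gives

$$\|P_jf\|^2=\sum_n|\langle f,\phi^j_n\rangle|^2=\frac1{2\pi}\int|\hat f(\omega)|^2\,|\hat\phi(2^{-j}\omega)|^2\,d\omega\ \xrightarrow[j\to+\infty]{}\ |\hat\phi(0)|^2\,\|f\|^2.\tag{10}$$

Since $\hat\phi(0)=1$, we get $P_jf\to f$. Such functions $f$ are dense, so $\bigcup_jV_j$ is dense.

Next let $f\in\mathbf L^2$ vanish outside $[-R,R]$. The Cauchy–Schwarz inequality, applied to each $\langle f,\phi^j_n\rangle$, gives

$$\|P_jf\|^2\le\|f\|^2\int_{|y|\le2^jR}\ \sum_n|\phi(y-n)|^2\,dy.$$

The integrand is 1-periodic and has integral 1 over a period, so the right side tends to 0 as $j\to-\infty$. Thus $f$ is orthogonal to $\bigcap_jV_j$. These functions $f$ are also dense, so the intersection is $\{0\}$. The converse is proved.

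*The direct statement.* Let $\phi$ be a scaling function that is $O(|x|^{-3})$. Then $\phi\in\mathbf L^1$, so $\hat\phi$ is continuous. In the integral

$$h(n)=\int\phi(x)\,\overline{\phi(2x-n)}\,dx,$$

at least one of $|x|$ and $|2x-n|$ is at least $|n|/3$. Bounding the corresponding factor and integrating the other gives $h(n)=O(|n|^{-3})$. Hence $H$ is continuously differentiable, and $\hat\phi(2\omega)=H(\omega)\hat\phi(\omega)$ holds everywhere.

By (9), $A=1$ almost everywhere. Equation (5) then gives (b) almost everywhere, and hence everywhere by continuity. The calculation (10) used only orthonormality and the continuity of $\hat\phi$. Together with (M4) it gives $|\hat\phi(0)|=1$. Finally, $\hat\phi(0)=H(0)\hat\phi(0)$ gives $H(0)=1$. ∎

**Remark.** Condition (c) served only to show that $0\in Z$. Under (a) and (b), either of the following conditions can replace it.

- *For every $\omega$, some $\hat\phi(\omega+2k\pi)$ is nonzero.* By periodicity, choose $\omega\in Z$ with $\hat\phi(\omega)\ne0$. No factor $H(2^{-p}\omega)$ vanishes, so (8) puts every $2^{-p}\omega$ in $Z$, and $0\in Z$.
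- *$H$ has no zero on $[-\pi/3,\pi/3]$.* Take $\omega\in Z$ of least modulus, so that $|\omega|\le\pi$, and suppose $\omega\ne0$. Then (8) forces $H(\omega/2)=0$, so $|\omega|>2\pi/3$. By (b) and (8), both points $\omega/2\pm\pi$ lie in $Z$. One of them has modulus $\pi-|\omega|/2<2\pi/3$, a contradiction.

### Appendix 3

**Proof of Theorem 3**

Write $e_n=\phi^1_n$ for the orthonormal basis of $V_1$, and put $a_n=\sqrt2\,h(n)$. Then $\sum_n|a_n|^2=\|\phi\|^2=1$. Translating (2) and (7) by $k$ gives

$$\phi^0_k=\sum_na_{n-2k}\,e_n,\qquad\psi^0_k=\sum_n(-1)^{1-n}\,\overline{a_{2k+1-n}}\;e_n.$$

The scalar sums below converge absolutely by the Cauchy–Schwarz inequality.

*Orthonormality.* The substitution $n\mapsto2k+2l+1-n$ gives

$$\langle\psi^0_k,\psi^0_l\rangle=\sum_n\overline{a_{2k+1-n}}\;a_{2l+1-n}=\sum_n\overline{a_{n-2l}}\;a_{n-2k}=\langle\phi^0_k,\phi^0_l\rangle=\delta_{kl}.$$

In the sum

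$$\langle\phi^0_k,\psi^0_l\rangle=\sum_n(-1)^{1-n}\,a_{n-2k}\,a_{2l+1-n},$$

the same substitution exchanges the two factors $a$ and reverses the sign. The sum equals its own negative, so it is zero. The functions $\phi^0_k$ and $\psi^0_k$ thus form an orthonormal family in $V_1$.

*Completeness.* The projection of $e_n$ on the closed span of this family has squared norm

$$\sum_k|a_{n-2k}|^2+\sum_k|a_{2k+1-n}|^2=\sum_m|a_m|^2=1,$$

because $n-2k$ runs through the integers of one parity and $2k+1-n$ through those of the other. Since $\|e_n\|=1$, the vector $e_n$ lies in that span. The family is therefore an orthonormal basis of $V_1$. As the $\phi^0_k$ form a basis of $V_0$, the $\psi^0_k$ form an orthonormal basis of $O_0$.

*All resolutions.* By dilation, $(\psi^j_n)_n$ is an orthonormal basis of $O_j$. The spaces $O_j$ are mutually orthogonal, since $O_i\subset V_j$ for $i<j$. By (M4), every $f\in\mathbf L^2(\mathbf R)$ satisfies

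$$f=\lim_{J\to\infty}(P_J-P_{-J})f=\lim_{J\to\infty}\sum_{j=-J}^{J-1}(P_{j+1}-P_j)f,\tag{11}$$

and the $j$th term belongs to $O_j$. Hence the $\psi^j_n$ form an orthonormal basis of $\mathbf L^2(\mathbf R)$. ∎

### Appendix 4

**Proof of Theorem 4**

Expanding $(V_j\oplus O_j)\otimes(V_j\oplus O_j)$ shows that the orthogonal complement of $V_j\otimes V_j$ in $V_{j+1}\otimes V_{j+1}$ is

$$(V_j\otimes O_j)\oplus(O_j\otimes V_j)\oplus(O_j\otimes O_j).$$

By Theorem 3, the three stated families are orthonormal bases of these three summands.

The projections $P_j\otimes P_j$ tend to the identity as $j\to+\infty$, and to 0 as $j\to-\infty$, on every product $f(x)g(y)$. These products span a dense subspace and the projections have norm at most 1, so the same limits hold on all of $\mathbf L^2(\mathbf R^2)$. The telescoping argument (11), applied to the nested spaces $V_j\otimes V_j$, finishes the proof. ∎

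## References

[1] A. Cohen, "Ondelettes, analyses multirésolutions et filtres miroirs en quadrature," *Ann. Inst. H. Poincaré, Analyse non linéaire*, vol. 7, pp. 439–459, 1990.

[2] J.-P. Conze and A. Raugi, "Fonctions harmoniques pour un opérateur de transition et applications," *Bull. Soc. Math. France*, vol. 118, pp. 273–310, 1990.

[3] I. Daubechies, "Orthonormal bases of compactly supported wavelets," *Comm. Pure Appl. Math.*, vol. 41, pp. 909–996, 1988.

[4] I. Daubechies, *Ten Lectures on Wavelets*, SIAM, Philadelphia, 1992.

[5] K. R. Davidson and A. P. Donsig, *Real Analysis with Real Applications*, Prentice Hall, 2002.

[6] V. Dobrić, R. Gundy and P. Hitczenko, "Characterizations of orthonormal scale functions: a probabilistic approach," *J. Geom. Anal.*, vol. 10, 2000; arXiv:math/0110186.

[7] K. Gröchenig, "Orthogonality criteria for compactly supported scaling functions," *Appl. Comput. Harmon. Anal.*, vol. 1, pp. 242–245, 1994.

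[8] N. S. Larsen and I. Raeburn, "From filters to wavelets via direct limits," arXiv:math/0602450, 2006.

[9] W. Lawton, "Necessary and sufficient conditions for constructing orthonormal wavelet bases," *J. Math. Phys.*, vol. 32, pp. 57–61, 1991.

[10] K. H. Lee and G. L. Weiss, "Constructing an orthonormal wavelet from an MRA," arXiv:1503.04874, 2015.

[11] S. G. Mallat, "A theory for multiresolution signal decomposition: the wavelet representation," Tech. Rep. MS-CIS-87-22, University of Pennsylvania, May 1987.

[12] S. G. Mallat, "Multiresolution approximations and wavelet orthonormal bases of $L^2(\mathbf R)$," *Trans. Amer. Math. Soc.*, vol. 315, pp. 69–87, 1989.

[13] Y. Meyer, *Wavelets and Operators*, Cambridge University Press, 1992.

[14] P. Wojdyłło, "Wavelets and Mallat's multiresolution analysis," *Fundamenta Informaticae*, vol. 34, pp. 469–474, 1998; doi:10.3233/FI-1998-34409.
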